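\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,\,#2\rangle}
\newcommand{\hg}{\hat g}
\newcommand{\hz}{\hat z}

\title{A short analysis of the final iterate of\\ non-smooth stochastic gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Run $T$ steps of stochastic gradient descent on a strongly convex, Lipschitz function.
Harvey, Liaw, Plan and Randhawa showed that the final iterate has error
$O(\log(T)\log(1/\delta)/T)$ with probability $1-\delta$.
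We give a one-page proof, consisting of one telescoping sum and one Chernoff bound.
It yields the stronger estimate $(4\log T+5+\log(1/\delta))/T$,
in which the two logarithms are added. This is optimal up to a constant factor,
jointly in $T$ and $\delta$.

Without strong convexity, the same argument gives error
$O((\log T+\log(1/\delta))/\sqrt T)$ on a bounded domain.
\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD) minimizes a convex function by repeatedly stepping against a
noisy subgradient. For non-smooth functions the classical guarantees concern an average of the
iterates, whereas in practice one often returns the last of them.
Shamir~\cite{Shamir} asked what is lost by doing so.

For strongly convex, Lipschitz functions, Shamir and Zhang~\cite{SZ} bounded the \emph{expected}
error of the final iterate by $O(\log(T)/T)$.
Harvey, Liaw, Plan and Randhawa~\cite{HLPR} showed that the logarithm cannot be removed, and proved
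as their main theorem that the error is $O(\log(T)\log(1/\delta)/T)$ with probability $1-\delta$.
Their proof is much longer than the one in expectation. It needs a generalization of Freedman's
inequality, a tail bound for recursive processes, an optimal tail bound for the suffix average,
and estimates of several triple sums.
Related methods were used by Jain, Nagaraj and Netrapalli~\cite{JNN} for step sizes that depend on
$T$, and by Eldowa and Paudice~\cite{EP} for heavier-tailed noise.

The simplest earlier proof that we know, and the closest to ours, is that of Liu and
Zhou~\cite{LZ}. Following Zamani and Glineur~\cite{ZG}, they compare each iterate with a moving
convex combination of the minimizer and the iterates so far. They control the noise by an
additional sequence of weights, in the manner of Liu et al.~\cite{LNNEN}.
Their result is more general than ours, as it covers mirror descent and composite or smooth
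objectives. In the present setting it again gives the product $\log(T)\log(1/\delta)$.

Several recent papers have sharpened the analysis in expectation.
De Feo~\cite{deFeo} streamlined the argument of Shamir and Zhang, and the harmonic sum in our bound
is the one that appears in his.
Grimmer and Shen~\cite{GS} and Condat and Richt\'arik~\cite{CR} found exact rates for smooth and
composite problems, with potentials related to the Moreau envelope.
For constant step sizes and convex Lipschitz sample losses, Cesari and Colomboni~\cite{CC} proved
tail bounds that are optimal in each fixed dimension.

This paper shows that the main theorem of~\cite{HLPR} takes only a few lines more than the bound
in expectation. We use the comparison points of~\cite{ZG,LZ}, and observe that strong convexity,
if none of it is discarded, supplies exactly the quadratic term that a Chernoff bound needs.

\section{Preliminaries}

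The setting is that of~\cite{HLPR}. The set $\cX\subseteq\bR^n$ is closed and convex, $\Pi_\cX$ is
the Euclidean projection onto it, and $f$ is a convex function with minimizer $x^*$ over $\cX$.
Each $x\in\cX$ has a non-empty set $\partial f(x)$ of subgradients.
For $\alpha\ge0$, the function is \emph{$\alpha$-strongly convex} if
\begin{equation}\label{eq:sc}
f(y)~\ge~f(x)+\inner{g}{y-x}+\frac\alpha2\norm{y-x}^2
\qquad\text{for all }x,y\in\cX,\ g\in\partial f(x).
\end{equation}
Thus $\alpha=0$ is ordinary convexity.
The function is \emph{$1$-Lipschitz} if all these subgradients have norm at most $1$,
in which case $f(x)-f(y)\le\norm{x-y}$. Logarithms are natural.

Given $x_1\in\cX$ and step sizes $\eta_t>0$, SGD computes
\[
x_{t+1}~=~\Pi_\cX(x_t-\eta_t\hg_t),\qquad t=1,\dots,T.
\]
Let $\cF_t=\sigma(\hg_1,\dots,\hg_t)$. The oracle's answer is $\hg_t=g_t-\hz_t$, where
$g_t=\E[\hg_t\mid\cF_{t-1}]\in\partial f(x_t)$.
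Except in Appendix~\ref{app:gen}, we assume that the noise satisfies $\norm{\hz_t}\le1$ almost
surely. So $\E[\hz_t\mid\cF_{t-1}]=0$, and $\norm{\hg_t}\le2$ when $f$ is $1$-Lipschitz.

\section{Our Contributions}

Our main contribution is a short, self-contained proof of the following theorem.

\begin{theorem}\label{thm:sc}
Let $f$ be $1$-strongly convex and $1$-Lipschitz, and let $\eta_t=1/t$.
For every $T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
f(x_{T+1})-f(x^*)~\le~\frac{4\log T+5+\log(1/\delta)}{T}.
\]
\end{theorem}

The two lemmas behind it also handle functions that are not strongly convex.

\begin{theorem}\label{thm:lip}
Let $f$ be convex and $1$-Lipschitz, let $\cX$ have diameter at most $1$, and let
$\eta_t=1/\sqrt t$. For every $T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
f(x_{T+1})-f(x^*)~\le~\frac{6\log T+7+\log(1/\delta)}{\sqrt T}.
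\]
\end{theorem}

Both numerators are $O(\log(T)\log(1/\delta))$ when $T\ge2$ and $\delta$ is bounded away from $1$,
which is the range in which a bound of that form is meaningful.
So these statements imply Theorems~3.1 and~3.2 of~\cite{HLPR}, under the same hypotheses.
General parameters and sub-Gaussian noise are treated in Appendix~\ref{app:gen}.

\begin{remark}
In the strongly convex case, Harvey et al.\ give a noiseless instance with error
$\Omega(\log(T)/T)$. They give another with error $\Omega(\log(1/\delta)/T)$ with probability at
least $\delta$, provided that $T$ exceeds a constant multiple of $\log(1/\delta)$
\cite[Theorem~3.4 and Appendix~G]{HLPR}.
Theorem~\ref{thm:sc} matches the larger of these up to a constant factor.
We are not aware of an earlier upper bound that does so.
The lower bounds are not used or reproved here.
\end{remark}

\begin{remark}
The proof in~\cite{HLPR} passes through an $O(\log(1/\delta)/T)$ bound for suffix averaging.
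Ours does not, but that bound is of independent interest, so Appendix~\ref{app:suffix} gives a
short proof of it too.
\end{remark}

\section{Techniques}

\paragraph{A path to the final iterate.}
Let $N=T+1$. We follow the value of $f$ along a path $y_0,y_1,\dots$ that starts at $x^*$ and
chases the iterates. Its step $v_t$ is the gap to $x_t$ divided by the number of steps that remain,
so it catches up at time $N$. This path is the comparison sequence of~\cite{ZG,LZ}.

We write the whole analysis in terms of $v_t$. Since $x_t$ lies straight ahead of the path,
$\inner{g_t}{v_t}$ bounds the increase of $f$ in step $t$. Up to noise, the same inner product
measures how much the gradient step shortens $v_t$. Hence a potential of the form
$f(y_t)+\frac{b_t}{2}\norm{v_{t+1}}^2$ barely increases.
(It is an upper bound on a Moreau envelope of $f$ at $x_{t+1}$; compare~\cite{GS,CR}.)

\paragraph{The noise.}
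What remains is the martingale $\sum_t\inner{\hz_t}{v_t}$. This is essentially the martingale
of~\cite{HLPR}, where most of the work goes into bounding its variance proxy $\sum_t\norm{v_t}^2$.
In~\cite{LZ} the variance is offset by negative terms that are created by reweighting the
inequalities.

Neither step is needed. With $\eta_t=1/t$, strong convexity along the segment from $y_{t-1}$ to
$x_t$ gains $\frac12(2N-2t+1)\norm{v_t}^2$, while the change in $b_t$ costs
$\frac12(N-2t+1)\norm{v_t}^2$. The net gain is $\frac N2\norm{v_t}^2$ \emph{at every step}.
This identity is the new ingredient. Because of it, the noise appears as
\[
\sum_{t=1}^T\Big(\inner{\hz_t}{v_t}-\frac N2\norm{v_t}^2\Big),
\]
which is at most $\log(1/\delta)/N$ with probability $1-\delta$, however large the $v_t$ are.
In the strongly convex case we never need to bound a variance, a distance to $x^*$,
or the error of an average.

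\section{Upper bound on error of final iterate, strongly convex case}\label{sec:sc}

This section proves Theorem~\ref{thm:sc}. Let $N=T+1$ and $y_0=x^*$, and for $t=1,\dots,N$ define
\[
v_t~=~\frac{x_t-y_{t-1}}{N-t+1},\qquad y_t~=~y_{t-1}+v_t .
\]
Each $y_t$ is a convex combination of $y_{t-1}$ and $x_t$, so it lies in $\cX$.
Each $v_t$ is determined by $x_1,\dots,x_t$, so it is $\cF_{t-1}$-measurable.
Directly from the definition,
\begin{equation}\label{eq:gaps}
x_t-y_t~=~(N-t)\,v_t\qquad\text{and}\qquad x_{t+1}-y_t~=~(N-t)\,v_{t+1}
\qquad(1\le t\le T).
\end{equation}

We need two lemmas. The first holds for every realization of the noise.
It is stated for general $\alpha$ and $\eta_t$ so that Section~\ref{sec:lip} can reuse it.

\begin{lemma}\label{lem:path}
Let $f$ be $\alpha$-strongly convex and $1$-Lipschitz. Put $b_0=0$, and for $1\le t\le T$ put
$b_t=(N-t)/\eta_t$ and $c_t=\alpha(2N-2t+1)-(b_t-b_{t-1})$. Then
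\[
f(x_{T+1})-f(x^*)~\le~\frac1{2b_T}+\sum_{t=1}^T\frac{\norm{\hg_t}^2}{2b_t}
+\sum_{t=1}^T\Big(\inner{\hz_t}{v_t}-\frac{c_t}{2}\norm{v_t}^2\Big).
\]
\end{lemma}

The second is the standard Chernoff bound for martingales.

\begin{lemma}\label{lem:noise}
Let $\lambda>0$, and let $u_t$ be an $\cF_{t-1}$-measurable vector for each $t$.
With probability at least $1-\delta$,
\[
\sum_{t=1}^T\Big(\inner{\hz_t}{u_t}-\frac\lambda2\norm{u_t}^2\Big)~\le~\frac{\log(1/\delta)}{\lambda}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sc}]
Here $\alpha=1$ and $b_t=t(N-t)$, so $b_t-b_{t-1}=N-2t+1$ and $c_t=N$ for every $t$.
Moreover $b_T=T$, $\norm{\hg_t}^2\le4$, and
\begin{equation}\label{eq:harm}
\sum_{t=1}^T\frac1{t(N-t)}~=~\frac1N\sum_{t=1}^T\Big(\frac1t+\frac1{N-t}\Big)~\le~\frac{2(1+\log T)}{N}.
\end{equation}
Apply Lemma~\ref{lem:path}, and then Lemma~\ref{lem:noise} with $u_t=v_t$ and $\lambda=N$.
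With probability at least $1-\delta$,
\[
f(x_{T+1})-f(x^*)~\le~\frac1{2T}+\frac{4(1+\log T)}{N}+\frac{\log(1/\delta)}{N}.\qedhere
\]
\end{proof}

\subsection{The telescoping sum}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
Let $\Phi_t=f(y_t)+\frac{b_t}2\norm{v_{t+1}}^2$. Fix $1\le t\le T$.
We bound the two terms of $\Phi_t$ in turn.

Take any $h\in\partial f(y_t)$. Adding the two instances of \eqref{eq:sc} between $x_t$ and $y_t$
gives $\inner{g_t-h}{x_t-y_t}\ge\alpha\norm{x_t-y_t}^2$.
By \eqref{eq:gaps}, this says that $\inner{h}{v_t}\le\inner{g_t}{v_t}-\alpha(N-t)\norm{v_t}^2$.
So, applying \eqref{eq:sc} at $y_t$,
\begin{equation}\label{eq:value}
f(y_t)-f(y_{t-1})~\le~\inner{h}{v_t}-\frac\alpha2\norm{v_t}^2
~\le~\inner{g_t}{v_t}-\frac{\alpha(2N-2t+1)}2\norm{v_t}^2 .
\end{equation}

Since $y_t\in\cX$, projecting cannot increase the distance to $y_t$, so
$\norm{x_{t+1}-y_t}\le\norm{x_t-y_t-\eta_t\hg_t}$.
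By \eqref{eq:gaps}, this says that $\norm{v_{t+1}}\le\norm{v_t-\hg_t/b_t}$. Squaring,
\begin{equation}\label{eq:speed}
\frac{b_t}2\norm{v_{t+1}}^2~\le~\frac{b_t}2\norm{v_t}^2-\inner{\hg_t}{v_t}+\frac{\norm{\hg_t}^2}{2b_t}.
\end{equation}

Add \eqref{eq:value} and \eqref{eq:speed}, subtract $\frac{b_{t-1}}2\norm{v_t}^2$,
and recall that $g_t-\hg_t=\hz_t$:
\[
\Phi_t-\Phi_{t-1}~\le~\frac{\norm{\hg_t}^2}{2b_t}+\inner{\hz_t}{v_t}-\frac{c_t}2\norm{v_t}^2 .
\]
Now sum over $t$. At one end, $\Phi_0=f(x^*)$. At the other, $v_{T+1}=x_{T+1}-y_T$,
so the Lipschitz property and the AM--GM inequality give
$f(x_{T+1})\le f(y_T)+\norm{v_{T+1}}\le\Phi_T+\frac1{2b_T}$.
\end{proof}

\subsection{Bounding the noise}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Let $d_t$ be the $t$-th summand. Given $\cF_{t-1}$, the variable $\inner{\hz_t}{u_t}$ has mean zero
and absolute value at most $\norm{u_t}$. Hoeffding's lemma (Lemma~\ref{lem:hoeffding}) therefore
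gives $\E[e^{\lambda d_t}\mid\cF_{t-1}]\le1$.
By successive conditioning $\E[e^{\lambda\sum_td_t}]\le1$,
and by Markov's inequality $\Pr[e^{\lambda\sum_td_t}>1/\delta]\le\delta$.
\end{proof}

The proof of Theorem~\ref{thm:sc} is now complete.

\section{Upper bound on error of final iterate, Lipschitz case}\label{sec:lip}

When $\alpha=0$, we use the diameter bound to pay for the quadratic term.

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
Use Lemma~\ref{lem:path} with $\alpha=0$ and $b_t=(N-t)\sqrt t$. Then
\[
\sqrt N-c_t~=~(N-t+1)\big(\sqrt t-\sqrt{t-1}\big)+\big(\sqrt N-\sqrt t\big)~\le~\frac{2(N-t+1)}{\sqrt t}.
\]
As $\cX$ has diameter at most $1$, we have $\norm{v_t}\le1/(N-t+1)$, and hence
\[
-\frac{c_t}2\norm{v_t}^2~\le~\frac1{b_t}-\frac{\sqrt N}{2}\norm{v_t}^2 .
\]
Together with $\norm{\hg_t}^2\le4$, this gives
\[
f(x_{T+1})-f(x^*)~\le~\frac1{2\sqrt T}+\sum_{t=1}^T\frac3{b_t}
+\sum_{t=1}^T\Big(\inner{\hz_t}{v_t}-\frac{\sqrt N}2\norm{v_t}^2\Big).
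\]
Since $1/b_t\le\sqrt N/(t(N-t))$, the first sum is at most $6(1+\log T)/\sqrt N$ by \eqref{eq:harm}.
By Lemma~\ref{lem:noise}, the second is at most $\log(1/\delta)/\sqrt N$ with probability at least
$1-\delta$.
\end{proof}

\appendix

\section{Standard results}

Section~\ref{sec:sc} uses the first two facts below. The third is used only in
Appendix~\ref{app:suffix}, and the fourth only in Appendix~\ref{app:gen}.

\begin{lemma}[Hoeffding~\cite{Hoeffding}]\label{lem:hoeffding}
If $\E[X]=0$ and $|X|\le a$ almost surely, then $\E[e^{\lambda X}]\le e^{\lambda^2a^2/2}$
for all $\lambda\in\bR$.
\end{lemma}

\begin{claim}\label{clm:proj}
If $y\in\cX$ and $x\in\bR^n$, then $\norm{\Pi_\cX(x)-y}\le\norm{x-y}$.
\end{claim}

\begin{claim}\label{clm:growth}
If $f$ is $1$-strongly convex, then $\norm{x-x^*}^2\le2(f(x)-f(x^*))$ for all $x\in\cX$.
\end{claim}

\begin{claim}[{see \cite[Lemma~2.1]{LZ}}]\label{clm:subg}
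Let $z$ be a random vector with $\E[z\mid\cF]=0$ and $\E[e^{s\norm z^2}\mid\cF]\le e^s$ for all
$s\in[0,1]$. Then $\E[e^{\inner zu}\mid\cF]\le e^{\norm u^2}$ for every $\cF$-measurable vector $u$.
\end{claim}

\section{Upper bound on error of suffix averaging}\label{app:suffix}

Suffix averaging was introduced by Rakhlin, Shamir and Sridharan~\cite{RSS}.
Apart from the explicit constant, the following statement is from~\cite{HLPR}.
The proof combines Lemma~\ref{lem:noise} with increasing weights, a device taken from~\cite{LSB}.

\begin{theorem}
Under the hypotheses of Theorem~\ref{thm:sc}, with $T$ even, with probability at least $1-\delta$,
\[
f\Big(\frac1{T/2+1}\sum_{t=T/2}^Tx_t\Big)-f(x^*)~\le~\frac{46\,(1+\log(1/\delta))}{T}.
\]
\end{theorem}

\begin{proof}
Let $r_t=x_t-x^*$, $\Delta_t=f(x_t)-f(x^*)$ and $S=\sum_{t=1}^T\sqrt t\,\Delta_t$.
Claim~\ref{clm:proj} and \eqref{eq:sc} give
\[
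2\Delta_t~\le~(t-1)\norm{r_t}^2-t\norm{r_{t+1}}^2+2\inner{\hz_t}{r_t}+\frac4t .
\]
Multiply by $\sqrt t$. Using $(t-1)\sqrt t\le(t-1)^{3/2}+\sqrt t/2$ and
$\norm{r_t}^2\le2\Delta_t$ (Claim~\ref{clm:growth}), we get
\[
\sqrt t\,\Delta_t~\le~(t-1)^{3/2}\norm{r_t}^2-t^{3/2}\norm{r_{t+1}}^2+\inner{\hz_t}{u_t}+\frac4{\sqrt t},
\qquad\text{where }u_t=2\sqrt t\,r_t .
\]
Summing gives $S\le8\sqrt T+\sum_t\inner{\hz_t}{u_t}$.
Also $\sum_t\norm{u_t}^2\le8\sum_tt\Delta_t\le8\sqrt T\,S$.
So Lemma~\ref{lem:noise} with $\lambda=1/(8\sqrt T)$ shows that, with probability at least $1-\delta$,
\[
S~\le~8\sqrt T+S/2+8\sqrt T\log(1/\delta),
\]
that is, $S\le16\sqrt T(1+\log(1/\delta))$.
By convexity and $\Delta_t\ge0$, the error of the suffix average is at most $S/(T/2)^{3/2}$.
Finally, $16\cdot2^{3/2}<46$.
\end{proof}

\section{Generalizations}\label{app:gen}

\subsection{Scaling assumptions}

Let $f$ be $\alpha$-strongly convex with $\alpha>0$, let its subgradients and the noise have norm
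at most $L$, and let $\eta_t=1/(\alpha t)$.
As noted in~\cite{HLPR}, the points $(\alpha/L)x_t$ are the iterates of SGD on the function
$x\mapsto(\alpha/L^2)f(Lx/\alpha)$ over $(\alpha/L)\cX$, with oracle answers $\hg_t/L$ and step
sizes $1/t$. That instance satisfies the hypotheses of Theorem~\ref{thm:sc}.
Hence the theorem holds for $f$ with its right-hand side multiplied by $L^2/\alpha$.

\subsection{Sub-Gaussian noise}

\begin{theorem}
In Theorem~\ref{thm:sc}, replace the assumption $\norm{\hz_t}\le1$ by
$\E[e^{\norm{\hz_t}^2}\mid\cF_{t-1}]\le e$. Then, with probability at least $1-\delta$,
\[
f(x_{T+1})-f(x^*)~\le~\frac{4\log T+5+3\log(2/\delta)}{T}.
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:path} uses no bound on the noise. Since $\norm{\hg_t}^2/2\le1+\norm{\hz_t}^2$, it gives
\[
f(x_{T+1})-f(x^*)~\le~\frac1{2T}+\sum_{t=1}^T\frac2{b_t}
+\underbrace{\sum_{t=1}^T\frac{\norm{\hz_t}^2-1}{b_t}}_{A}
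+\underbrace{\sum_{t=1}^T\Big(\inner{\hz_t}{v_t}-\frac N2\norm{v_t}^2\Big)}_{B},
\]
where $b_t=t(N-t)\ge T$.
By Jensen's inequality, $\E[e^{s\norm{\hz_t}^2}\mid\cF_{t-1}]\le e^s$ for $s\in[0,1]$.
Taking $s=T/b_t$ and conditioning successively gives $\E[e^{TA}]\le1$.
In the same way, Claim~\ref{clm:subg} with $u=Nv_t/2$ gives $\E[e^{NB/2}]\le1$.
By Markov's inequality and a union bound, with probability at least $1-\delta$ we have both
$A\le\log(2/\delta)/T$ and $B\le2\log(2/\delta)/N$. Now apply \eqref{eq:harm}.
\end{proof}

\end{document}
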